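# Sharp Worst-Case Rates for Gaussian Spectral Series Estimators on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral series estimator of Izbicki and Lee expands a conditional density $f(z|x)$ in estimated eigenfunctions of a Gaussian kernel. We determine its worst-case risk over all covariate distributions on a $p$-dimensional compact subset of $\mathbb R^d$. The ambient dimension $d$ is fixed, $f$ is Hölder smooth in $x$ and Sobolev smooth in $z$, and the estimator is clipped and tuned by penalized validation. On manifolds with Hölder continuous tangent spaces, it attains the minimax rate with no logarithmic loss, no eigengap condition and no unlabeled data. On general sets with covering dimension $1\le p<d$, it loses exactly a factor $(\log n)^{d-p}$ of the sample size in the worst case. With a fixed bandwidth it remains optimal up to logarithms on real-analytic manifolds. Yet on a suitable infinitely differentiable curve, it is then no better than the $d$-dimensional rate, up to powers of $\log\log n$. The same conclusions hold for clipped Gaussian kernel ridge regression with a bounded response.

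## 1 Introduction

Images, spectra and galaxy colors have many coordinates but often few degrees of freedom. Izbicki and Lee (2016) exploit this by expanding $f(z|x)$ in the eigenfunctions of a kernel operator defined by the covariate distribution. They ask whether the resulting estimator adapts to the intrinsic dimension $p$ of the data.

Their theory gives a partial answer. For the diffusion basis on a manifold, with one derivative in $x$ and $\beta$ derivatives in $z$, they obtain the rate $n^{-2\beta/(2\beta+1+\beta p)}$ from infinitely many unlabeled observations. Without these, their exponent is only of order $1/p^2$. Their appendix also treats a fixed, unnormalized kernel, where dimension enters through an assumed decay of the eigenvalues.

Later work has narrowed the gap for related methods. Kernel PCA regression is optimal under source conditions (Dicker et al., 2017). Laplacian eigenmaps attain the optimal in-sample error on manifolds with regular designs, for smoothness up to order three (Green et al., 2023). Other conditional estimators also benefit from low intrinsic dimension (Izbicki and Lee, 2017; Tang et al., 2024).

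For the Gaussian kernel, the closest result is due to Hamm and Steinwart (2021), following Yang and Dunson (2016). They bound the error of clipped ridge regression by $n^{-2s/(2s+p)}\log^{d+1}n$ under a covering condition, with $\log^{p+1}n$ in place of $\log^{d+1}n$ on $C^\infty$ manifolds. On full-dimensional domains, even a fixed bandwidth gives the minimax rate (Lin and Reimherr, 2025).

We address three questions:

(i) *Is the Gaussian spectral series estimator exactly rate optimal on manifolds when its basis is estimated from the labeled sample?* It is, for every order of Hölder smoothness and uniformly over covariate distributions, provided the manifold is $C^{1,\alpha}$.

(ii) *Does the ambient dimension disappear from the rate whenever the intrinsic dimension is small?* It does not. Under a covering condition alone, the worst-case effective sample size is exactly $n/\log^{d-p}n$, although other estimators lose nothing.

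(iii) *Is a fixed kernel enough?* On real-analytic manifolds it is, up to logarithms. On a $C^\infty$ curve it can suffer essentially the full curse of dimensionality.

The negative answers have a common cause. To resolve fine detail on a straight part of the support, the estimator must keep very small eigenvalues. Where the support is not flat, the same eigenvalue threshold admits local polynomials in all $d$ variables, and each adds variance. Our smooth curve is in the spirit of the non-pluripolar curve of Diederich and Fornæss (1982).

The positive answer rests on a bound for spectral truncation that holds for any covariate distribution and arbitrarily small thresholds. It uses leave-one-out arguments as in Mourtada et al. (2022) and Mourtada and Rosasco (2022), and half-sample leverage scores as in Cohen et al. (2015). The additional step is an average over thresholds, which cancels the logarithm lost in matrix concentration.

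Sec. 2 defines the estimator, Sec. 3 states the results, and Sec. 4 discusses their scope. Proofs are in the appendix.

## 2 Methodology

We observe i.i.d. pairs $(X_k,Z_k)$, $k\le n$, and an independent validation sample $(X_k',Z_k')$ of the same size. Here $Z\in[0,1]$, and the law $P$ of $X$ is carried by a compact set $\mathcal X\subset\mathbb R^d$. Let $(\phi_i)$ be the real Fourier basis, so that $\phi_1=1$ and $|\phi_i|\le\sqrt2$. Then
$$f(z|x)=\sum_{i\ge1} f_i(x)\phi_i(z),\qquad f_i(x)=\mathbb E[\phi_i(Z)\mid X=x]\in[-\sqrt2,\sqrt2].$$

**The basis.** Let $K_h(x,y)=\exp(-|x-y|^2/2h^2)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_h$. The Gram matrix $G=[K_h(X_k,X_l)]$ has eigenvalues $t_1\ge t_2\ge\cdots$ and orthonormal eigenvectors $\tilde\psi_j$. Ties are resolved using the covariates only. For $t_j>0$, put
$$\hat\psi_j(x)=\frac{\sqrt n}{t_j}\sum_{k}\tilde\psi_j(k)K_h(x,X_k),\qquad \hat\beta_{i,j}=\frac1n\sum_k\phi_i(Z_k)\hat\psi_j(X_k).$$

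**The estimator.** With $\operatorname{clip}$ denoting projection onto $[-\sqrt2,\sqrt2]$, define
$$\hat f_{h,I,J}(z|x)=\sum_{i\le I}\operatorname{clip}\Big(\sum_{j\le J}\hat\beta_{i,j}\hat\psi_j(x)\Big)\phi_i(z).\tag{1}$$

### 2.1 Loss and Tuning

The loss is $L(\hat f,f)=\iint(\hat f-f)^2\,dP\,dz$. Given a nonrandom set $\mathcal B$ of at most $n$ bandwidths, we choose $h\in\mathcal B$, $1\le I\le n$ and $0\le J\le\operatorname{rank}G$ to minimize
$$\frac1n\sum_k\Big(\int\hat f_{h,I,J}^2(z|X_k')\,dz-2\hat f_{h,I,J}(Z_k'|X_k')\Big)+\frac{I\log^2n}{n}.\tag{2}$$
Call the result $\hat f_{\mathcal B}$. The default grid is $\mathcal B_n=\{2^{-j}:0\le j\le\log_2n\}$.

**Remark.** We have added the clipping in (1) and the penalty in (2) to the original procedure, and omitted its final renormalization and bump removal. Neither addition uses an unknown quantity. Clipping cannot increase the loss, so our lower bounds also apply without it.

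## 3 Theory

Fix $s>0$, $\beta>1/2$ and $M\ge2$. Let $\mathcal F$ be the class of conditional densities satisfying the next two assumptions.

**Assumption 1 (Smoothness in $z$).** $\sum_i i^{2\beta}f_i(x)^2\le M^2$ for all $x\in\mathcal X$.

**Assumption 2 (Smoothness in $x$).** The map $x\mapsto(f_i(x))_i$ extends to a map $\mathbb R^d\to\ell^2$ whose derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by $M$. Those of the highest order are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $M$.

We consider two descriptions of low dimension, with $1\le p<d$ and constants $A,\alpha>0$.

**Assumption 3 (Covering).** For each $R\in(0,1]$, $\mathcal X$ is covered by at most $AR^{-p}$ balls of radius $R$.

**Assumption 4 (Flatness).** The number $p$ is an integer. For each $R\in(0,1]$, $\mathcal X$ is covered by at most $AR^{-p}$ slabs
$$\{a+y+w:\ y\in V,\ |y|\le R,\ w\perp V,\ |w|\le AR^{1+\alpha}\},$$
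each with its own center $a$ and $p$-dimensional subspace $V$.

Assumption 4 holds for finite unions of compact $p$-dimensional $C^{1,\alpha}$ submanifolds, with or without boundary. Nothing further is assumed about $P$.

Throughout, $n$ is sufficiently large. Constants may depend on $\mathcal X,d,s,\beta,M$, but not on $n$, $P$ or $f$. Write
$$r(p)=\frac{2}{2+1/\beta+p/s},\qquad \mathcal R(\hat f)=\sup_{P\text{ on }\mathcal X}\ \sup_{f\in\mathcal F}\ \mathbb E\,L(\hat f,f).$$
The following benchmark is standard in form.

**Proposition 1.** *Under Assumption 3, some estimator has $\mathcal R\lesssim n^{-r(p)}$. If, for all small $\delta$, $\mathcal X$ contains at least $c\delta^{-p}$ points at mutual distance at least $\delta$, then every estimator has $\mathcal R\gtrsim n^{-r(p)}$.*

**Theorem 1 (Manifolds).** *Under Assumption 4,*
$$\mathcal R(\hat f_{\mathcal B_n})\lesssim n^{-r(p)}.$$

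**Theorem 2 (General low-dimensional sets).** *Let $1\le p<d$ and $\rho_n=(\log^{d-p}n\,/\,n)^{r(p)}$.*

*(a) Under Assumption 3, $\mathcal R(\hat f_{\mathcal B_n})\lesssim\rho_n$.*

*(b) There is a set $\mathcal X$ satisfying Assumption 3 with the following property. For each large $n$ there are $P$ on $\mathcal X$ and $f\in\mathcal F$ such that, for every set $\mathcal B$ of at most $n$ bandwidths,*
$$\mathbb P\Big(\inf_{h\in\mathcal B,\,I,\,J}L(\hat f_{h,I,J},f)\ge c\rho_n\Big)\ge\frac12 .$$

**Theorem 3 (Fixed bandwidth).**

*(a) Let $\mathcal X$ be a compact real-analytic $p$-dimensional submanifold without boundary, and fix $h>0$. Then $\mathcal R(\hat f_{\{h\}})\le C_h(\log^pn\,/\,n)^{r(p)}$.*

*For each $d\ge2$ there is a compact $C^\infty$ curve $\Gamma\subset\mathbb R^d$ for which (b) and (c) hold, with $b=1/(4(2s+s/\beta+d))$ and $\rho_n'=(n(\log\log n)^d)^{-r(d)}$.*

*(b) For each large $n$ there are $P$ on $\Gamma$ and $f\in\mathcal F$ such that, for every set $\mathcal B\subset[n^{-b},\infty)$ of at most $n$ bandwidths,*
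$$\mathbb P\Big(\inf_{h\in\mathcal B,\,I,\,J}L(\hat f_{h,I,J},f)\ge c\rho'_n\Big)\ge\frac12 .$$

*(c) Let $P$ be normalized arc length on $\Gamma$. Use the true eigenfunctions of the kernel operator in place of $\hat\psi_j$, without clipping. For each large $n$, some $f\in\mathcal F$ has expected loss at least $c\rho_n'$ for all nonrandom $h\ge n^{-b}$, $I$ and $J$.*

In Theorems 2(b) and 3(b), the infimum is inside the probability. These bounds therefore cover every rule for selecting $h\in\mathcal B$, $I$ and $J$, including an oracle that knows $f$.

**Example 1 (No unlabeled data).** For $s=1$, Theorem 1 gives $n^{-2\beta/(2\beta+1+\beta p)}$. This is the exponent that Izbicki and Lee obtain with infinite unlabeled data, for the diffusion basis under a Sobolev condition in $x$. When $\beta=1$ and $p=2$, it equals $2/5$, while their supervised exponent is $2/15$.

**Example 2 (The bandwidth must shrink).** Let $s=\beta=2$ and $d=37$, the dimension of their COSMOS data. On $\Gamma$, the tuned estimator has worst-case risk of order $n^{-2/3}$. Every fixed bandwidth has worst-case risk at least $n^{-2/21-o(1)}$. By Theorem 3(c), this also happens for a uniform design with a known basis.

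The results carry over to regression. Suppose that $|Y|\le\sqrt2$, that $\mathbb E[Y|X=x]$ satisfies the scalar version of Assumption 2, and that the loss is squared $L^2(P)$ distance.

**Theorem 4 (Regression).** *Theorems 1, 2, 3(a) and 3(b) hold with $1/\beta$ replaced by $0$, both for clipped Gaussian kernel PCA regression and for the clipped ridge estimator*
$$x\mapsto\operatorname{clip}\Big(\sum_k[(G+\tau)^{-1}Y]_kK_h(x,X_k)\Big).$$
*In the upper bounds, tuning minimizes the validation squared error, with $\tau\in\{e^{-j}:1\le j\le n\}$ for ridge. In the lower bounds, $\tau$ may range over any nonrandom set of at most $n$ positive numbers.*

## 4 Conclusions

Intrinsic dimension determines the minimax rate, but the performance of a Gaussian kernel also depends on how flat the support is. On $C^{1,\alpha}$ manifolds, estimating the basis costs at most a constant factor relative to the minimax risk. On rougher sets, the ambient dimension necessarily enters the logarithmic exponent. With a fixed bandwidth, it can enter the polynomial exponent.

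Our constants depend on $d$, and we make no claim for $d$ growing with $n$. The hard distributions in Theorems 2(b) and 3(b) are discrete and depend on $n$, although the sets carrying them do not. We have not treated the normalized diffusion operator.

## Appendix

### A.1 Bounds for an Estimated Basis

Let $K$ be a bounded positive semidefinite kernel with RKHS $\mathcal H$, and write $K_x=K(x,\cdot)$. Let $N(\eta)$ be the smallest rank of an orthogonal projection $\Pi$ in $\mathcal H$ such that $\|K_x-\Pi K_x\|_{\mathcal H}^2\le\eta$ for all $x\in\mathcal X$.

**Lemma 1.** *Let $|Y|\le\sqrt2$, $F(x)=\mathbb E[Y|X=x]$, $n\ge3$ and $\eta>0$. Let $\hat F_\tau$ be the series estimate of $F$ that keeps the eigenvalues $t_j\ge\tau$. Draw $\tau$ independently of the data, with density $1/(\tau\log n)$ on $[n\eta,n^2\eta]$. For every $P$ on $\mathcal X$ and $g\in\mathcal H$,*
$$\mathbb E\|\operatorname{clip}\hat F_\tau-F\|_P^2\le C\Big(\|F-g\|_P^2+n\eta\|g\|^2_{\mathcal H}+\frac{N(\eta)+1}{n}\Big),$$
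*where $C$ is absolute. The same bound holds for ridge regression at each fixed $\tau\in[n\eta,n^2\eta]$.*

*Proof.* Put $N=N(\eta)$ and $\mathcal A=\|F-g\|_P^2+n\eta\|g\|_{\mathcal H}^2$. Let $S:\mathcal H\to\mathbb R^n$ be evaluation at the sample, so that $G=SS^*$, and put $T=S^*S$. Write the response vector as $\mathbf F+\xi$, with $\mathbf F=(F(X_k))_k$. Then $\hat F_\tau=u+v+w$, where
$$u=S^*(G+\tau)^{-1}\mathbf F,\qquad v=S^*\big[G^{-1}1_{G\ge\tau}-(G+\tau)^{-1}\big]\mathbf F,\qquad w=S^*G^{-1}1_{G\ge\tau}\,\xi .$$
We will use the ridge identity
$$\mathbf F^\top\tau(G+\tau)^{-1}\mathbf F=\min_{g'\in\mathcal H}\Big\{\sum_k(F-g')^2(X_k)+\tau\|g'\|_{\mathcal H}^2\Big\}.\tag{3}$$
The threshold $\tau$ is fixed until Step 4.

*Step 1: Leverage.* Let $X_0\sim P$ be independent of the sample, and put $\ell=\langle K_{X_0},(T+\tau)^{-1}K_{X_0}\rangle$. A subscript $+$ refers to the enlarged sample $X_0,\dots,X_n$. By the Sherman–Morrison formula,
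$$[G_+(G_++\tau)^{-1}]_{00}=\ell/(1+\ell).$$
The matrix $G_+$ is a sum of two positive semidefinite matrices, one of rank at most $N$ and one of trace at most $(n+1)\eta$. Hence $\operatorname{tr}G_+(G_++\tau)^{-1}\le N+2$, and exchangeability gives
$$\mathbb E\min(1,\ell)\le2(N+2)/n.\tag{4}$$

*Step 2: The terms $w$ and $u$.* Given all covariates, $w(X_0)$ has second moment at most
$$2\langle K_{X_0},T^{-1}1_{T\ge\tau}K_{X_0}\rangle\le4\ell.$$
The leave-one-out formula for ridge regression is
$$(F-u)(X_0)=(1+\ell)\,[\tau(G_++\tau)^{-1}\mathbf F_+]_0 .$$
Exchangeability, (3) for the enlarged sample, and (4) yield
$$\mathbb E\big[w^2(X_0)1_{\ell\le1}\big]\le8(N+2)/n,\qquad\mathbb E\big[(F-u)^2(X_0)1_{\ell\le1}\big]\le4\mathcal A.\tag{5}$$

*Step 3: From the sample to the population.* Identify $k_x=\Pi K_x$ with a vector in $\mathbb R^N$. Put $n_1=\lfloor n/2\rfloor$ and
$$B=\tau\,\mathrm{Id}+\sum_{l\le n_1}k_{X_l}k_{X_l}^\top,\qquad\Omega=\{x\in\mathcal X:k_x^\top B^{-1}k_x\le1\}.$$
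The argument of Step 1 gives $\mathbb P(X_0\notin\Omega)\le4N/n$.

We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $N\times N$ matrices have norms at most $1/q$ and their sum has mean $\mathrm{Id}$, then the sum dominates $\mathrm{Id}/2$ with probability at least $1-Ne^{-q/8}$.

Condition on the first $n_1$ covariates, and set
$$q=\lceil8\log n\rceil,\qquad W=qB+(n-n_1)\int_\Omega k_xk_x^\top dP.$$
Apply the inequality to $q$ copies of $B$ and the matrices $1_\Omega(X_l)k_{X_l}k_{X_l}^\top$, $l>n_1$, each multiplied on both sides by $W^{-1/2}$. With probability at least $1-N/n$,
$$W\preceq2q\Big(\tau\,\mathrm{Id}+\sum_{l\le n}k_{X_l}k_{X_l}^\top\Big).$$
Moreover, $|(v-\Pi v)(x)|^2\le\eta\|v\|_{\mathcal H}^2\le\tau\|v\|_{\mathcal H}^2/n$ on $\mathcal X$. Evaluating the matrix inequality at $\Pi v$ therefore gives, on the same event,
$$\int_\Omega v^2dP\le\frac{C\log n}{n}\,\mathcal E_\tau,\qquad\mathcal E_\tau=\sum_kv^2(X_k)+\tau\|v\|_{\mathcal H}^2.\tag{6}$$

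*Step 4: Averaging the threshold.* We have $\mathcal E_\tau=\sum_j\langle\tilde\psi_j,\mathbf F\rangle^2a(t_j,\tau)$, where $a(t,\tau)$ equals $\tau^2/(t(t+\tau))$ for $t\ge\tau$ and $t/(t+\tau)$ otherwise. In both cases $a(t,\tau)\le2t\tau/(t+\tau)^2$. With $\tau_0=n^2\eta$, it follows that
$$\int_0^{\tau_0}a(t,\tau)\frac{d\tau}{\tau}\le\frac{2\tau_0}{t+\tau_0}.$$
By (3), the expectation of $\mathcal E_\tau$ over the data and $\tau$ is at most $2n\mathcal A/\log n$. This cancels the logarithm in (6).

The clipped squared error is at most $8$. Use this bound when $\ell>1$, when $X_0\notin\Omega$, or when the event of Step 3 fails. These cases have total probability at most $C(N+1)/n$. Otherwise use (5) and (6).

For ridge regression there is no term $v$, and the noise term has conditional second moment at most $2\ell$. Steps 1 and 2 then suffice. $\square$

**Lemma 2.** *Given the training sample, the conditional expectation of $L(\hat f_{\mathcal B},f)$ is at most*
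$$\min_{h,I,J}\big\{3L(\hat f_{h,I,J},f)+4I\log^2n/n\big\}+C/n.$$

*Proof.* Since $\beta>1/2$, Assumption 1 bounds $f$ uniformly. For a candidate $\hat f$ with cutoff $I$ and loss $L$, put
$$U=\int(\hat f^2-f^2)(z|X')\,dz-2(\hat f-f)(Z'|X').$$
As $|\hat f|\le2I$ and $\int\hat f^2dz\le2I$, we have $\mathbb EU=L$, $|U|\le CI$ and $\mathbb EU^2\le CIL$. By Bernstein's inequality, the validation mean of $U$ is within $L/2+CI\log n/n$ of $L$ with probability at least $1-2n^{-6}$.

There are at most $2n^3$ candidates, and the penalty in (2) exceeds $CI\log n/n$. When all these deviation bounds hold, comparing the selected candidate with any other gives the stated minimum. The complementary event has probability at most $4n^{-3}$, and the loss is always $O(n)$. $\square$

Write $N_h(\eta)$ for $N(\eta)$ when $K=K_h$. Apply Lemma 1 to $Y=\phi_i(Z)$, $i\le I$, with a common $\tau$. A minimum over $J$ is no larger than an average over $\tau$. Lemma 2 thus gives, for all $h\in\mathcal B$, $I\le n$, $\eta>0$ and $g_i\in\mathcal H_h$,
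$$\mathbb EL(\hat f_{\mathcal B},f)\lesssim\sum_{i\le I}\Big(\|f_i-g_i\|_P^2+n\eta\|g_i\|_{\mathcal H_h}^2\Big)+\frac{I\,(N_h(\eta)+\log^2n)}{n}+I^{-2\beta}.\tag{7}$$

### A.2 Proofs of the Upper Bounds

We begin with the variance term of (7).

**Lemma 3.** *Let $k,m\ge1$ be integers with $R=h\sqrt k/e\le1$. Under Assumption 3, $N_h(e^{-k})\le AR^{-p}k^d$. Under Assumption 4,*
$$N_h\big(e^{-k}+(A^2kR^{2\alpha})^m\big)\le AR^{-p}k^pm^{d-p}.$$

*Proof.* For any center $a$ and any orthonormal coordinates, the functions
$$e_\nu(x)=e^{-|x-a|^2/2h^2}\frac{(x-a)^\nu}{h^{|\nu|}\sqrt{\nu!}},\qquad\nu\in\mathbb N_0^d,\tag{8}$$
form an orthonormal basis of $\mathcal H_h$ (Steinwart et al., 2006). The squared coefficients $e_\nu(x)^2$ of $K_x$ are the joint probabilities of independent Poisson variables with means $(x-a)_j^2/h^2$. A Poisson variable with mean $\mu$ is at least $k$ with probability at most $\mu^k/k!\le(e\mu/k)^k$.

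For a ball, keep the indices with $|\nu|<k$. The omitted mass is at most $e^{-k}$. For a slab, keep the indices of degree less than $k$ along $V$ and less than $m$ across $V$. The transversal mean is at most $A^2kR^{2\alpha}$, which gives the second error term. Finally, project onto the span of all functions kept for the cover. $\square$

The bias is handled by a familiar Fourier construction; compare van der Vaart and van Zanten (2009).

**Lemma 4.** *For $0<\delta\le1$ there are $g_i\in\mathcal H_h$ with*
$$\sup_{\mathcal X}\sum_i(f_i-g_i)^2\lesssim\delta^{2s},\qquad\sum_i\|g_i\|_{\mathcal H_h}^2\lesssim h^{-d}e^{h^2/2\delta^2}.$$

*Proof.* Multiply the extension in Assumption 2 by a smooth compactly supported function equal to one near $\mathcal X$. Convolve with $\delta^{-d}\chi(\cdot/\delta)$, where the Fourier transform of $\chi$ is smooth, even, supported in the unit ball and equal to one near zero. All moments of $\chi$ of positive order vanish, so Taylor's formula gives the first bound.

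The norm $\|g\|^2_{\mathcal H_h}$ is a constant times $h^{-d}\int|\hat g(\omega)|^2e^{h^2|\omega|^2/2}d\omega$. Plancherel's identity gives the second bound. $\square$

**Proof of Theorems 1 and 2(a).** Put $\Lambda=1$ for Theorem 1 and $\Lambda=\log^{d-p}n$ for Theorem 2(a). Choose
$$\delta=(\Lambda/n)^{1/(2s+s/\beta+p)},\qquad I=\lceil\delta^{-s/\beta}\rceil,\tag{9}$$
and $h\in\mathcal B_n$ between $\frac12\delta\sqrt{\log n}$ and $\delta\sqrt{\log n}$. With $\eta=n^{-d-3}$, Lemma 4 bounds the sum in (7) by $C(\delta^{2s}+1/n)$.

In Lemma 3 take $k=\lceil(d+4)\log n\rceil$, so that $R\asymp\delta\log n$. Under Assumption 3, $N_h(\eta)\lesssim\delta^{-p}\log^{d-p}n$. Under Assumption 4, $A^2kR^{2\alpha}$ is polynomially small in $n$. A constant $m$ then suffices, and $N_h(\eta)\lesssim\delta^{-p}$.

In both cases (7) is $O(\delta^{2s}+I\Lambda\delta^{-p}/n)=O((\Lambda/n)^{r(p)})$. $\square$

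**Proof of Theorem 3(a).** Use (9) with $\Lambda=\log^pn$, and let $D=\lceil1/\delta\rceil$. Fix a cube containing $\mathcal X$ and $[-1,1]^d$. Jackson's theorem provides a linear map into polynomials of degree at most $D$ in each variable, with uniform error $O(D^{-s})$ on the unit Hölder ball.

Apply this map to $e^{|x|^2/2h^2}f_i(x)$, and multiply by $e^{-|x|^2/2h^2}$ to obtain $g_i$. Testing against unit vectors of $\ell^2$ gives $\sup_{\mathcal X}\sum_i(f_i-g_i)^2\lesssim\delta^{2s}$. A polynomial of this degree that is bounded by one on the cube has coefficients at most $C^D$. Hence (8) gives $\sum_i\|g_i\|_{\mathcal H_h}^2\le e^{CD\log D}$. We may therefore take $\eta=e^{-C'D\log D}$ in (7), with $C'$ large.

Each $u\in\mathcal H_h$ extends to an entire function with $|u(x+\mathrm iy)|\le\|u\|_{\mathcal H_h}e^{|y|^2/h^2}$. Cover $\mathcal X$ by finitely many sets $\chi([-1,1]^p)$, where $\chi$ is holomorphic and bounded on the polydisc of radius two. By Cauchy's estimates, the $\nu$th Taylor coefficient of $u\circ\chi$ is a linear functional of $u$ with norm at most $C2^{-|\nu|}$. Projecting onto the representers with $|\nu|\le C\log(1/\eta)$ shows that
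$$N_h(\eta)\lesssim\log^p(1/\eta)\lesssim\Lambda\delta^{-p}.$$
The result follows from (7). $\square$

### A.3 Tools for the Lower Bounds

For a finite set $E$, let $\sigma_h(E)$ be the smallest eigenvalue of $[K_h(x,y)]_{x,y\in E}$.

**Lemma 5.**

*(i) $\sigma_h(E)$ is nonincreasing in $h$.*

*(ii) If $E=\bigcup_{y\in\mathcal Y}E_y\times\{y\}$, then $\sigma_h(E)\ge\sigma_h(\mathcal Y)\min_y\sigma_h(E_y)$.*

*(iii) Let $E$ consist of $k$ points in an interval of length $R$, with $\prod_{y\in E\setminus\{x\}}(|x-y|/R)\ge\theta^k$ for each $x\in E$. Then*
$$\sigma_h(E)\ge\Big(\frac{\theta^2}{8e}\min\Big\{1,\frac{R^2}{kh^2}\Big\}\Big)^k.$$

*Proof.* Entrywise products of positive semidefinite matrices are positive semidefinite. Decreasing $h$ multiplies the matrix entrywise by a Gaussian Gram matrix, whose diagonal is one. This gives (i). For (ii), multiply the positive semidefinite matrix $K_h(y,y')-\sigma_h(\mathcal Y)1_{y=y'}$, indexed by $E$, entrywise by the Gram matrix of the first coordinates.

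For (iii), we may assume $\mu=R^2/h^2\le k$ by (i). After translation, write the points as $Ry_a$ with $y_a\in[0,1]$. For $z\in\mathbb R^k$, put $\tilde z_a=e^{-\mu y_a^2/2}z_a$ and $m_j=\sum_a\tilde z_ay_a^j$. The quadratic form at $z$ equals
$$\sum_{j\ge0}\frac{\mu^j}{j!}m_j^2\ge(\mu/k)^k\sum_{j<k}m_j^2.$$
The Lagrange polynomials for the $y_a$ have coefficient vectors of $\ell^1$ norm at most $2^{k-1}\theta^{-k}$. Pairing these with $(m_j)_{j<k}$ recovers $\tilde z$. Thus
$$e^{-k}|z|^2\le|\tilde z|^2\le(8/\theta^2)^k\sum_{j<k}m_j^2.\qquad\square$$

Let $\varrho=2^{-d/p}<1/2$, and let $\mathcal C$ be the Cantor set generated by $t\mapsto\varrho t$ and $t\mapsto\varrho t+1-\varrho$. Let $E_m\subset\mathcal C$ contain the left endpoints of its $2^m$ intervals of generation $m$.

**Lemma 6.** *There is $c_0=c_0(\varrho)\in(0,1)$ such that:*

*(i) $\sigma_h(E_m)\ge\big(c_0\min\{1,2^{-m}h^{-2}\}\big)^{2^m}$ for every $h$.*

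*(ii) If $0\le j\le m$, $k=2^{m-j}$ and $h\sqrt k\le c_0\varrho^j$, then $\sigma_h(E_m)\ge c_0^k$, and the Gram matrix of $E_m$ has row sums at most $k+1$.*

*Proof.* An interval of generation $j$ has length $R=\varrho^j$ and contains $k$ points of $E_m$. Fix one of them. For $0\le i<m-j$, exactly $k2^{-i-1}$ of the others first separate from it in generation $j+i+1$. These are at distance at least $(1-2\varrho)\varrho^iR$ from it. Since $\sum_i i2^{-i-1}=1$, Lemma 5(iii) applies with $\theta=\varrho(1-2\varrho)$. Taking $j=0$ proves (i).

For (ii), group the points by intervals of generation $j$. The diagonal blocks have smallest eigenvalue at least $(\theta^2/8e)^k$. The entries outside these blocks have row sums at most
$$2k\sum_{q\ge1}\exp\big(-q^2(1-2\varrho)^2k/2c_0^2\big).$$
For small $c_0$, this is at most $\frac12(\theta^2/8e)^k$ for every $k\ge1$. $\square$

We now fix the hard conditional density. For a large integer $D$, put $\delta=1/D$, $I_0=\lceil D^{s/\beta}\rceil+2$ and
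$$f(z|x)=1+\kappa\big(1+\delta^s\sin(\pi Dx_1)\big)\phi_2(z)+\kappa I_0^{-\beta}\phi_{I_0}(z).\tag{10}$$
For a small constant $\kappa\le1/10$, we have $f\in\mathcal F$ and $f\ge1/2$. Consequently, $\operatorname{Var}(\phi_i(Z)|X)\ge1/2$ for $i\ge2$. Let $\mathbf e$ be the first coordinate vector, and set
$$U_j=\{t\mathbf e:|t-(j-\tfrac12)\delta|\le\delta/4\},\qquad1\le j\le D.$$

**Lemma 7.** *Suppose $P(U_j)\ge a\delta$ for all $j$. If $u\in\mathcal H_h$ satisfies $\|\operatorname{clip}u-f_2\|_P^2<a\kappa^2\delta^{2s}/64$, then for every integer $1\le k\le D/8$,*
$$\|u\|_{\mathcal H_h}^2\,(C_1k\delta^2/h^2)^k\ge\kappa^2\delta^{2s}/16,\qquad C_1=512e.$$

*Proof.* Divide $[0,1]$ into $Q=\lfloor D/8k\rfloor\ge D/16k$ equal intervals. On each, replace $t\mapsto u(t\mathbf e)$ by a Taylor polynomial of degree less than $k$, and call the result $q$. The reproducing property gives $|\partial_1^ku|^2\le\|u\|_{\mathcal H_h}^2h^{-2k}2^kk!$. Therefore
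$$|u(t\mathbf e)-q(t)|^2\le\|u\|_{\mathcal H_h}^2\Big(\frac{2e}{kQ^2h^2}\Big)^k\le\|u\|_{\mathcal H_h}^2(C_1k\delta^2/h^2)^k.$$
If the conclusion fails, $q$ approximates $u$ within $\kappa\delta^s/4$ on the segment.

The function $q-\kappa$ has at most $Qk\le D/8$ breakpoints and isolated zeros. At least $D/4$ of the intervals $((2j-2)\delta,2j\delta)\subset[0,1]$ contain none, so $q-\kappa$ does not change sign on them. But $f_2-\kappa$ is at least $\kappa\delta^s/2$ on $U_{2j-1}$ and at most $-\kappa\delta^s/2$ on $U_{2j}$. On one of these two sets, $|\operatorname{clip}u-f_2|\ge\kappa\delta^s/4$. Summing over the intervals contradicts the hypothesis. $\square$

**Lemma 8.** *Let $f$ be as in (10), with $N\ge D\ge n^{c'}$ for some $c'>0$, and $NI_0/n\asymp\delta^{2s}$. Let $P$ be discrete with at least $N$ atoms, all of mass at least $\delta^s/4N$, and suppose $P(U_j)\ge\delta/4$ for all $j$. There is $c>0$ such that the following hold with probability tending to one, uniformly over sets $\mathcal B$ of at most $n$ bandwidths.*

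*(i) Each atom $x$ is observed $n_x$ times, where $nP(x)/2\le n_x\le2nP(x)$.*

*(ii) Whenever $h\in\mathcal B$ and $L(\hat f_{h,I,J},f)\le c\delta^{2s}$, we have $I\ge I_0$ and $J<N$. Moreover, for every set $E$ of $N$ atoms and every integer $1\le k\le D/8$,*
$$\sigma_h(E)\min_{x\in E}n_x\le t_N\le n^3(C_1k\delta^2/h^2)^k.\tag{11}$$

*Proof.* There are at most $n$ atoms, each with expected count $\gtrsim\delta^{-s}$. Chernoff's inequality gives (i). Condition on covariates satisfying (i).

For $h\in\mathcal B$ and a set $\mathcal S$ of at most $N\delta^s$ atoms, let $V$ consist of the vectors in $\operatorname{span}(\tilde\psi_1,\dots,\tilde\psi_N)$ that vanish at all observations in $\mathcal S$. These eigenvectors are constant across repeated covariates, so $\dim V\ge N/2$. For $2\le i\le I_0$, the noise vector $\xi_i=(\phi_i(Z_k)-f_i(X_k))_k$ satisfies $\mathbb E|\Pi_V\xi_i|^2\ge N/4$, where $\Pi_V$ is the projection onto $V$.

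We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent, centered, uniformly bounded coordinates, $\xi^\top W\xi$ deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\|W\|_F^2,\,t/\|W\|\})$. Hence $|\Pi_V\xi_i|^2\ge N/8$ except with probability $2e^{-cN}$. There are at most $n^2(n+1)^{N\delta^s}=e^{o(N)}$ choices of $(h,i,\mathcal S)$, so we may assume this bound for all of them.

Suppose the loss is at most $c\delta^{2s}$, with $c$ small. The last term of (10) forces $I\ge I_0$. Assume that $J\ge N$, and fix $2\le i\le I_0$. Let $\mathcal S$ be the set of atoms where the estimate of $f_i$ is clipped. The error there is at least one, so $|\mathcal S|\le N\delta^s$.

Vectors in $V$ vanish where clipping occurs and belong to the fitted eigenspace. The projection onto $V$ of the clipped in-sample error is therefore $\Pi_V\xi_i$. By (i), coefficient $i$ contributes at least $N/16n$ to the loss. Summing over $i$ gives a contradiction for small $c$. Thus $J<N$.

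The unclipped estimate of $f_2$ can now be written $u=\sum_ka_kK_h(\cdot,X_k)$, with
$$|a|^2\le2n/t_N^2,\qquad\|u\|_{\mathcal H_h}^2\le2n/t_N.\tag{12}$$
Lemma 7 and $\delta^{-2s}\lesssim n$ give the right side of (11). The left side follows from $S^*S\succeq\sum_{x\in E}n_xK_x\otimes K_x$. $\square$

### A.4 Proofs of the Lower Bounds

**Proof of Theorem 2(b).** Take
$$\mathcal X=[0,1]\mathbf e\ \cup\ \mathcal C^d\ \cup\ (\mathcal C^d+2\mathbf e).$$
Assumption 3 holds because $2^d=\varrho^{-p}$ and $p\ge1$. Put $\Lambda=\log^{d-p}n$ and $D=\lceil(n/\Lambda)^{1/(2s+s/\beta+p)}\rceil$, so that $\delta^{2s}\asymp\rho_n$. Let $N=2^{md}$ be the largest number of this form not exceeding $\gamma\Lambda D^p$. The small constant $\gamma$ is chosen below.

Let $P$ spread mass $\frac12-\delta^s$ uniformly over the centers of the $U_j$, mass $\frac12$ uniformly over $E=E_m^d$, and mass $\delta^s$ uniformly over $E'=E+2\mathbf e$. Lemma 8 applies. On its event, suppose that some candidate has loss at most $c\delta^{2s}$. We derive a contradiction.

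By Lemma 5(ii), $\sigma_h(E)\ge\sigma_h(E_m)^d$. For $k=2^{m-j}$,
$$\varrho^j=(k^d/N)^{1/p}\ge\gamma^{-1/p}\,\delta k\,(k/\log n)^{(d-p)/p}.\tag{13}$$
Write $\Theta=h^2/\delta^2$, and fix $\varepsilon\in(0,1)$ with $(2dC_1)^2\varepsilon/c_0\le e^{-4}$.

*Large bandwidths: $\Theta\ge(2/\varepsilon)\log n$.* Let $k$ be the largest power of two not exceeding $\min(\varepsilon\Theta,2^m)$. Then $k\ge\log n$. Also $k\le N^{1/d}=o(D)$, since $p<d$. We claim that
$$\sigma_h(E_m)\ge(c_0k/\Theta)^k.$$
If $k=2^m$, this follows from Lemma 6(i) and $k\delta\le1$. Otherwise $k>\varepsilon\Theta/2$, so $h\sqrt k\le\delta k\sqrt{2/\varepsilon}$. By (13), Lemma 6(ii) applies when $\gamma$ is small, and the claim follows.

Use (11) with $2dk$ in place of $k$:
$$(c_0k/\Theta)^{dk}\le n^3(2dC_1k/\Theta)^{2dk}.$$
Since $k/\Theta\le\varepsilon$, this gives $1\le n^3e^{-4dk}$, which is false.

*Small bandwidths: $\Theta<(2/\varepsilon)\log n$.* Let $k$ be a power of two in $(\frac12\varepsilon'\log n,\ \varepsilon'\log n]$. Choose the constant $\varepsilon'$ so that $c_0^{dk}\ge\delta^{s/4}$. By (13), Lemma 6(ii) again applies for small $\gamma$. The left side of (11) gives
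$$t_N\ge n\delta^{s/4}/4N.$$

Consider the rows of $G$ belonging to observations in $E'$. This set is at distance at least one from the other atoms, and $h$ is polynomially small. By the row-sum bound in Lemma 6(ii), these rows form a matrix of operator norm at most
$$\frac{2n\delta^s}{N}(k+1)^d+ne^{-1/2h^2}\lesssim\frac{n\delta^s}{N}\log^dn .$$
The fitted values of $u$ are $Ga$. Hence (12) and Lemma 8(i) give
$$\int_{E'}u^2\,dP\lesssim\delta^{3s/2}\log^{2d}n=o(\delta^s).$$
But $f_2\ge\kappa/2$ and $P(E')=\delta^s$. The loss is therefore $\gtrsim\delta^s$, again a contradiction. $\square$

**Proof of Theorem 3(b) and (c).** *The curve.* Choose disjoint intervals $B_l\subset[1,2]$ of length $l^{-2}$, $l\ge2$. For each $l$, put
$$k=2^l,\qquad\eta_l=k^{-\log l},\qquad\mathcal Y_l=\eta_l\{0,\dots,k-1\}^{d-1}.$$
Divide $B_l$ into $k^{d-1}$ equal cells, indexed by $y\in\mathcal Y_l$. Fix a smooth bump that is compactly supported in $(0,1)$ and equals one on the middle third. On cell $y$, let $\zeta$ be $y$ times this bump, rescaled to the cell. Put $\zeta=0$ elsewhere.

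The $q$th derivative of $\zeta$ on $B_l$ is at most $C_qk\eta_l(l^2k^{d-1})^q$, which tends to zero as $l\to\infty$. Thus $\zeta$ is $C^\infty$. Define
$$\Gamma=\{(t,\zeta(t)):0\le t\le2\}.$$
This curve contains $[0,1]\mathbf e$.

*An eigenvalue bound.* Put $\omega=\log\log n$ and $D=\lceil(n\omega^d)^{1/(2s+s/\beta+d)}\rceil$. Let $k=2^l$ be the largest power of two not exceeding $D/(400d\omega)$, and let $N=k^d$. Then $NI_0/n\asymp\delta^{2s}\asymp\rho_n'$.

Form $E\subset\Gamma$ by taking $k$ equally spaced points over the middle third of each cell of $B_l$. Their spacing is at least $1/(3l^2k^d)\ge\eta_l$. Parts (ii) and (iii) of Lemma 5, with $R=1$ and $\theta=\eta_l$, give
$$\sigma_h(E)\ge\big(\eta_l^3/(1+h^2)\big)^{dk}.$$
Let $k_1=\lfloor D/8\rfloor$. Since $\eta_l\ge\delta^{2\omega}$ and $2dk\le k_1$,
$$\sigma_h(E)^2\ge\delta^{0.03D}(1+h^2)^{-k_1}.$$
If $h\ge n^{-b}$, then $h^2\ge\delta^{1/2}$, and so $C_1k_1\delta^2/h^2\le\delta^{1/3}/(1+h^2)$. Because $1/24>0.03$, we conclude that
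$$\sigma_h(E)\ge\sigma_h(E)^2>n^6(C_1k_1\delta^2/h^2)^{k_1}\qquad\text{for all }h\ge n^{-b}.\tag{14}$$

*Part (b).* Let $P$ spread half its mass uniformly over the centers of the $U_j$, and half over $E$. Lemma 8 applies. On its event, a loss of at most $c\delta^{2s}$ would give (11), which contradicts (14).

*Part (c).* Let $(\lambda_j,\psi_j)$ be the population eigenpairs, and take $f$ from (10). The expected loss equals the squared projection error plus
$$\frac1n\sum_{i\le I,\,j\le J}\operatorname{Var}\big(\phi_i(Z)\psi_j(X)\big)\ge\frac{(I-1)J}{2n}.$$
Suppose it is at most $c\delta^{2s}$, with $c$ small. Then $I\ge I_0$ and $J<N$. The projection of $f_2$ onto the first $J$ eigenfunctions has squared RKHS norm at most $1/\lambda_N$. Lemma 7 therefore gives
$$\lambda_N\le n^2(C_1k_1\delta^2/h^2)^{k_1}.$$

On the other hand, a unit vector $u$ of $\operatorname{span}\{K_x:x\in E\}$ satisfies $u^2(x)\ge\sigma_h(E)/N$ at some $x\in E$. It is also $h^{-1}$-Lipschitz. Integrating over an arc near $x$ and applying the min–max principle gives
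$$\lambda_N\ge c\min(1,h)\big(\sigma_h(E)/N\big)^{3/2}\ge n^{-3}\sigma_h(E)^2.$$
Together, these bounds contradict (14). $\square$

### A.5 Proofs for Regression and for the Benchmark

**Proof of Theorem 4.** Lemma 1 covers both estimators. Lemma 2 applies to differences of squared errors, with $I=1$. In each upper bound, the stated grid contains a value $\tau\in[n\eta,n^2\eta]$. The proofs in A.2 thus apply with one coefficient and no term $I^{-2\beta}$.

For the lower bounds, take $Y=\phi_2(Z)$ and delete the last term of (10). Set $1/\beta=0$ in the parameter choices, so that $N/n\asymp\delta^{2s}$. For kernel PCA regression, A.3 and A.4 apply using only $i=2$.

For ridge regression, we replace the conclusion $J<N$ of Lemma 8 by $\tau>t_N$. Suppose that $\tau\le t_N$, and put $H=G(G+\tau)^{-1}$. Replace $V$ by its subspace $V'$ orthogonal to $(H-\mathrm{Id})\mathbf F$, a vector that does not depend on the noise. The clipped in-sample error projects onto $\Pi_{V'}H\xi$. Since $H\succeq\mathrm{Id}/2$ on the first $N$ eigenvectors,
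$$\mathbb E|\Pi_{V'}H\xi|^2\ge(N/2-1)/8.$$
The Hanson–Wright inequality and the same union bound, now also over $\tau$, give a loss $\gtrsim N/n$. Hence a small loss forces $\tau>t_N$. This implies both bounds in (12), which are the only properties of the estimator used afterwards. $\square$

**Proof of Proposition 1.** Use (9) with $\Lambda=1$. For the upper bound, partition $\mathcal X$ into $O(\delta^{-p})$ cells of diameter at most $2\delta$. Apply Lemma 1 to each of the first $I$ coefficients, with $\eta=n^{-3}$ and the kernel
$$1\{x,y\text{ lie in the same cell}\}\,(1+x\cdot y)^{\lceil s\rceil}.$$
This kernel has rank $O(\delta^{-p})$. Cellwise Taylor polynomials have total squared error $O(\delta^{2s})$ and total squared norm $O(\delta^{-p})$. The risk is therefore $O(\delta^{2s})$.

For the lower bound, let $P$ be uniform on $\asymp\delta^{-p}$ points $x_a$ that are $\delta$-separated. Let $\chi$ be smooth and supported in the open ball of radius $1/2$, with $\chi(0)=1$. For signs $\epsilon_{a,i}$, consider
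$$f(z|x)=1+\kappa\delta^sI^{-1/2}\sum_a\sum_{i=2}^{I+1}\epsilon_{a,i}\,\chi\big((x-x_a)/\delta\big)\phi_i(z).$$
For small $\kappa$, these densities belong to $\mathcal F$ and are at least $1/2$. Changing one sign gives squared distance $\asymp\kappa^2/n$, and Kullback–Leibler divergence $O(\kappa^2)$ for the whole sample. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim I\delta^{-p}/n\asymp n^{-r(p)}$. $\square$
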